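# Almost Every Table Behaves Like a Parity: Trading Samples for Order in Markov Blanket Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov blanket (MB) discovery methods of order $k$ search for dependencies among $k+2$ variables at a time. They were designed for parity-type violations of faithfulness, which have Lebesgue measure zero, yet they also appear to need fewer samples on faithful networks. In this paper we determine how many samples each order saves, and what the saving costs. For a variable with $d$ parents, $q$ states and a uniformly random probability table, order $k$ succeeds with about $q^{d-k/2}$ samples. At that sample size, about $n^{k+1}$ local tests on the $n$ candidates are both sufficient and necessary. For large alphabets, the same sample size recovers every MB of an arbitrary network with random tables.

We then give reductions that apply to all algorithms. For binary variables, about $2^{d/2}$ samples determine the MB, but under the planted clique conjecture no polynomial-time algorithm finds it from $2^{(2/3-\varepsilon)d}$ samples. Finding it from $2^{(1-\varepsilon)d}$ samples is as hard as a noisy subspace problem. Parity-like difficulty is therefore typical of faithful networks when the sample is smaller than the table.

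## 1 Introduction

In the MB discovery problem we are given $N$ samples of a target $Y$ and of $n$ other variables, and we seek the smallest set that separates $Y$ from the rest. Classical methods such as Grow and Shrink (Margaritis and Thrun, 1999) add one variable at a time and rely on faithfulness. To handle XOR and parity relations, Marx et al. (2021) and Lee et al. (2026) weaken this assumption and search over sets of variables. Hourican et al. (2026) study the practical limits of such searches.

Unfaithful parameters have measure zero (Meek, 1995; Boeken et al., 2024), so one might expect a high-order search to be wasted on typical networks. The existing theory points the same way. The standard lower bounds embed a parity (Bresler et al., 2014; Klivans and Meka, 2017; Beretta, 2025). In contrast, a random function of $d$ uniform bits is easy to learn from $\mathrm{poly}(2^d)\log n$ samples (Blum and Langley, 1997; Mossel et al., 2004). Perturbing the input distribution also makes the problem easy (Kalai et al., 2009; Chandrasekaran and Klivans, 2025).

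However, near-violations of faithfulness are common (Uhler et al., 2013; Klimova et al., 2015). Lee et al. (2026) observed that their algorithm kOMB needs fewer samples as its order $k$ grows, even on faithful networks. They left open how to choose $k$, and whether its benefit can be had without its cost. The closest theoretical result is that of Beretta et al. (2026), who select features for deterministic Boolean labels from roughly $2^{d/2}$ samples by exhaustive search. To our knowledge, no trade-off between this sample size and $2^d$ was known, nor any hardness result for typical tables.

| Sample size $N=2^{\theta d}$ | Result | Source |
|---|---|---|
| $\theta<1/2$ | Recovery is impossible | Theorem 3 |
| $1/2<\theta<1$ | $n^{(2-2\theta+o(1))d}$ local tests are necessary and sufficient | Theorems 1 and 3 |
| $\theta<2/3$ | Polynomial time would refute the planted clique conjecture | Theorem 5 |
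| $\theta<1$ | Polynomial time would solve a noisy subspace problem | Theorem 6 |

*Table 1: Finding the $d$ parents of a binary target with a uniformly random table among $n=4^d$ variables. The lower bounds in the first two rows use Example 1, and those in the last two use Example 2.*

**Contributions.** We address both questions of Lee et al. for uniformly random tables. In Section 4 we show that each additional order divides the required sample size by $\sqrt q$, down to the square root of the table size. In Section 5.1 we prove a matching, unconditional lower bound for methods built from local tests. In Section 5.2 we give our main technical contribution, a way to generate samples from a random table on a set of variables *without knowing which set it is*. It transfers the hardness of planted problems to networks that are faithful with probability one. All proofs are in the appendices.

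## 2 Random Tables and Collisions

All variables take values in $\mathbb Z_q$, where $q\ge2$. We write $X=(X_1,\dots,X_n)$ for the candidates, $X_A$ for those indexed by $A$, and $P$ for the law of $(X,Y)$. Except in Section 4.2, the target has no children, so its graphical MB is its parent set $S$.

We assume $n\ge16$ and $1\le d<n$, and put
$$\ell=d\ln(nq),\qquad s=\frac{q-1}{q+1}.$$
The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. Success probabilities are over the tables, the sample and the algorithm's coins.

**Assumption 1 (Uniform Table).** The conditional law of $Y$ given $X$ depends only on $X_S$, where $|S|=d$. The $q^d$ rows $P(\cdot\mid x_S)$ are independent and uniform on the probability simplex. They are also independent of the law of $X$.

This is the measure under which almost every table is faithful. The candidates need not be independent. We describe their law through the *collision probability*
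$$\mathrm{col}(A)=\sum_{x_A}P(x_A)^2\ \ge\ q^{-|A|}.$$

**Assumption 2 (Flat and Non-Redundant Candidates).** There are $\Lambda\ge1$ and $0<\gamma<1$ such that

1. $P(x_A)\le\Lambda q^{-|A|}$ for all $x_A$ with $|A|\le d$;
2. $\mathrm{col}(S\cup\{u\})\le(1-\gamma)\,\mathrm{col}(S)$ for all $u\notin S$.

The second condition excludes, for example, an exact copy of a parent.

## 3 Empirical Faithfulness Violations in Typical Networks

We use two running examples. In both, $S$ is a uniformly random set of $d$ candidates.

**Example 1 (Random Collider).** The candidates are independent and uniform, and $Y$ follows Assumption 1. Assumption 2 holds with $\Lambda=1$ and $\gamma=1/2$.

**Example 2 (Random Clique).** The joint table of $(X_S,Y)$ is uniform on the simplex with $q^{d+1}$ cells. The other candidates are uniform and independent of everything else. This is both a Bayesian network and a Markov random field. Representing the table by normalised independent exponentials shows that Assumption 1 holds. Assumption 2 holds with $\Lambda=C\ell$ and $\gamma=1/2$, with probability at least $1-1/n$, by Fact 1 in Appendix A.

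Both networks are faithful with probability one, because each independence not implied by the graph is a non-trivial polynomial constraint on the table.

A rough count explains why they still defeat low-order methods. About $N^2q^{-d}$ pairs of samples agree on all parents. Such a pair agrees on $Y$ with probability $2/(q+1)$ rather than $1/q$, which gives about $N^2q^{-d-1}$ excess agreements.

Now keep only the pairs that agree on $k+1$ chosen parents. This retains the whole excess, while chance agreements fall to about $N^2q^{-k-2}$ and fluctuate by about $Nq^{-(k+2)/2}$. The excess therefore becomes visible at
$$N\approx q^{d-k/2}.$$
Below this sample size, any given $k+1$ parents look independent of $Y$, just as they do for a parity.

## 4 k-Order Collision Search

### 4.1 Algorithm for a Single Target

Our statistic is a conditional form of the collision test of Goldreich and Ron (2000).

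**Definition 1 (Excess Agreement).** For two independent samples $(X,Y)$ and $(X',Y')$ from $P$, let
$$W(T)=\mathbb E\big[\mathbf 1[X_T=X'_T]\,(q\,\mathbf 1[Y=Y']-1)\big].$$
To estimate it, split the data into $R=\lceil C\ell\rceil$ batches of size $\lfloor N/R\rfloor$. Average the integrand over all pairs of distinct samples in each batch. Let $\hat W(T)$ be the median of these averages.

**Algorithm 1 (Order $k$).**

1. Compute $\hat W(T)$ for every set $T$ of $k+1$ candidates.
2. Return the union of all $T$ with $\hat W(T)\ge(1-\gamma/2)\max_{T'}\hat W(T')$.

Each of the $\binom n{k+1}$ statistics can be computed by sorting, in time nearly linear in $N$.

**Theorem 1 (Correctness of Algorithm 1).** *Suppose Assumptions 1 and 2 hold, $0\le k\le d-1$, and $q^{k+2}\ge C(\Lambda\ell/\gamma)^2$. If*
$$N\ \ge\ C\Lambda\ell^2\gamma^{-2}\,q^{d-k/2},$$
*then Algorithm 1 returns $S$ with probability at least $1-1/n$.*

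Up to logarithmic corrections, the order to use with $N$ samples is thus $k=2(d-\log_qN)$. In our two examples, the side condition allows every $k$ once $q$ exceeds a fixed power of $\ell$. For binary variables it asks only that $k\ge C\log\ell$.

### 4.2 All Blankets of an Arbitrary Network

For large alphabets the same trade-off covers children and spouses, and blankets of unbounded size. Let $V$ be the set of all variables, and write $\hat W_v$ for the statistic with target $v$.

**Algorithm 2 (Order $k$).** Start with $B=\emptyset$ and repeat the following until $B=V$.

1. For each $v\notin B$ and $0\le j\le\min(k+1,|B|)$, find the maximum of $\hat W_v$ over the $j$-subsets of $B$. Let $U_{v,j}$ be the union of the subsets that attain at least half of it.
2. Call $U=U_{v,j}$ *certified* if $|U|\le d$ and $q^{|U|}\hat W_v(U)\ge1/2$.
3. Choose a $v$ with a certified set. Declare its smallest certified set to be its parents, and add $v$ to $B$.

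**Theorem 2 (Correctness of Algorithm 2).** *Fix $d$, $0\le k\le d-1$ and $\varepsilon>0$, and let $q\to\infty$ with $\log n=q^{o(1)}$. Take any directed acyclic graph on $n$ variables with in-degree at most $d$, and draw all rows of all its tables independently and uniformly. From $N\ge q^{d-k/2+\varepsilon}$ samples, Algorithm 2 recovers the graph, and hence every MB, with probability $1-o(1)$. It computes $O(n^{k+2})$ distinct statistics.*

This needs no bound on the size of separators. Edge directions are recovered because the random tables carry more information than the conditional independencies do.

## 5 Computational Complexity of Blanket Discovery

### 5.1 Methods Built from Local Tests

Constraint-based methods are analysed by assuming that their tests return the right answers. We grant this whenever the sample size makes a test reliable. The resulting model is a version of the statistical query model (Kearns, 1998; Feldman and Ghazi, 2017).

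**Definition 2 (Local Test Oracle).** A *test of width $w$* is any Boolean function of $N$ samples of $(X_A,Y)$, where $|A|\le w$. If the test takes some value with probability at least $0.9$ under $P$, the oracle must return that value. Otherwise it may return either value.

This includes every conditional independence test on at most $w$ candidates and the target. Tests may be chosen adaptively. Algorithm 1 runs in this model with $w=k+1$, since bisection locates each $W(T)$ to the accuracy it needs with $O(\ell+\log(1/\gamma))$ threshold tests.

**Theorem 3 (The Trade-off Is Tight).** *Consider the random collider.*

1. *Let $0\le k\le d-1$ and $N\le c\,\ell^{-3}q^{d-(k-1)/2}$. A method that finds $S$ with probability at least $1/2$ against every valid oracle needs more than $\frac14\big(n/(dw)\big)^{k+1}$ tests of width $w$.*
2. *If $N\le c\,\ell^{-2}q^{(d+1)/2}$, no algorithm with full access to the sample finds $S$ with probability at least $1/2$.*

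For example, fix $d$ and let $n,q\to\infty$, with $\log n=q^{o(1)}$, $\log q=n^{o(1)}$ and $d\le w=n^{o(1)}$. Theorems 1 and 3 then determine the exponent of the number of tests exactly:
$$q^{d-k/2+\varepsilon}\le N\le q^{d-(k-1)/2-\varepsilon}\quad\Longrightarrow\quad n^{k+1+o(1)}\text{ tests}.$$

### 5.2 Arbitrary Algorithms

Theorem 3 does not cover algorithms that pool many unreliable tests, or that use no tests at all. For these we give reductions. Their input is a source of random vectors that occasionally vanish on $S$.

**Definition 3 (Vanishing Source).** A *$(\mu,\beta)$-source for $S$* produces independent vectors $z\in\mathbb Z_q^n$ as follows. The coordinates outside $S$ are uniform, mutually independent and independent of $z_S$. The law of $z_S$ is $\mu\delta_0+(1-\mu)\nu$, for some law $\nu$ with $q^d\sum_a\nu(a)^2\le\beta$.

**Algorithm 3 (Shifted Copying).** Let $D=q^{d+1}$. Once $i$ samples have been produced, produce the next one as follows.

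1. With probability $\pi_i=i/(\mu(D+i))$, choose a uniformly random earlier sample $(x,y)$, draw a fresh $z$, and output $(x+z,y)$.
2. Otherwise, output a uniformly random sample.

**Theorem 4 (Sampling a Table on an Unknown Set).** *Let $N\le\mu D/2$. The first $N$ outputs of Algorithm 3 are within total variation distance*
$$\frac{\sqrt\beta\,N}{\mu\,q^{d+1/2}}$$
*of $N$ samples from the random clique on $S$, averaged over its table.*

The algorithm knows neither $S$ nor $\nu$. Samples from a uniform table follow a Pólya urn, which occasionally repeats an earlier sample (Blackwell and MacQueen, 1973). The shifts that vanish on $S$ supply exactly these repetitions. The other shifts are far more numerous, but their effect averages out over the choice of the earlier sample. A related idea of hiding copies in a dataset appears in sample amplification (Axelrod et al., 2020).

Our first source comes from the rows of an adjacency matrix, as in Berthet and Rigollet (2013). Hirahara and Shimizu (2024) discuss the equivalence of the usual forms of the following conjecture.

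**Conjecture (Planted Clique).** Fix $1/2<\alpha<1$. Plant a clique in $G(m,1/2)$ on a set that contains each vertex independently with probability $m^{-\alpha}$. No randomised polynomial-time algorithm distinguishes the result from $G(m,1/2)$ with error $o(1)$.

**Theorem 5 (Hardness from Planted Clique).** *Let $q=2$ and $n=4^d$, and fix $0<\theta<2/3$. Under the planted clique conjecture, no polynomial-time algorithm finds the MB in the random clique from $\lceil2^{\theta d}\rceil$ samples with probability $2/3$ for all large $d$.*

For $\theta>1/2$ the sample determines the MB, by Theorem 1. The obstacle is then purely computational.

To reach the full table size we use the problem of learning a subspace with noise (Dodis et al., 2009), in the following form.

**Definition 4 (Noisy Subspace Problem).** Let $p$ be prime. Let $S$ be a uniformly random $d$-subset of $\{1,\dots,n\}$, and let $G\in\mathbb F_p^{N\times r}$ be a hidden uniform matrix. We receive $n$ vectors in $\mathbb F_p^N$. For $u\in S$, vector $u$ is $Gg_u$, with independent uniform $g_u\in\mathbb F_p^r$. The other vectors are independent and uniform. The task is to find $S$.

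**Theorem 6 (Hardness along the Whole Trade-off).** *Let $q\ge2$, let $p\ge qd$ be prime, and let*
$$N\le\frac{q^{d+1/2}}{20\,p^r}.$$
*An algorithm that finds the MB in the random clique from $N$ samples with probability $2/3$ solves the noisy subspace problem with probability at least $1/2$. The reduction makes one call and takes $\tilde O(nN)$ additional time.*

Choosing $p\le2qd$ gives two consequences.

- **Binary variables.** Let $n=4^d$ and fix $\theta<1$. Polynomial time with $2^{\theta d}$ samples would solve the subspace problem in polynomial time for some $r=\Theta(\log n/\log\log n)$.
- **Large alphabets.** Fix $d$ and $r\le(d-1)/2$, and let $q=n^{o(1)}$ with $\log n=q^{o(1)}$. With $q^{d-r+o(1)}$ samples, Algorithm 1 takes time $n^{2r+1+o(1)}$. Any algorithm using that many samples solves the subspace problem of dimension $r$.

In both regimes, the algorithms we know for the subspace problem take time $n^{\Omega(r)}$. These dimensions are smaller than those of Dodis et al., so this hardness assumption is less established than planted clique.

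The range $\theta<1$ cannot be extended past $1$. In the binary random clique, $P(X_u=Y)$ equals $1/2$ for $u\notin S$. For $u\in S$ it has law $\mathrm{Beta}(2^d,2^d)$, whose density is $O(2^{d/2})$. With probability $1-O(1/d)$, every parent therefore deviates from $1/2$ by at least $2^{-d/2}/d^2$. By Hoeffding's inequality, pairwise tests then find $S$ from $O(2^dd^4\log n)$ samples.

Finally, at the smallest useful sample sizes, noisy parity itself reduces to a typical table, even with independent parents.

**Theorem 7 (Hardness from Noisy Parity).** *Fix $d\ge10$ and let $h=\lfloor(d-6)/4\rfloor$. Let $q\to\infty$ and $N=o(q^{d/2+1})$. Suppose an algorithm finds the MB in the random collider from $N$ samples with probability $2/3$. Then one call to it recovers a parity of $h$ out of $n-d+h$ uniform bits, with noise rate $0.1$, with probability at least $2/3-o(1)$. The reduction uses at most $N$ examples and $\tilde O(nN)$ additional time.*

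This range exceeds the statistical threshold $q^{(d+1)/2}$ by a factor of nearly $\sqrt q$. The known algorithms for such parities take time $n^{\Omega(h)}$ (Valiant, 2015).

## 6 Conclusion

For a uniformly random table, each additional order saves a factor $\sqrt q$ in samples and costs a factor $n$ in tests. This exchange rate is optimal for methods built from local tests. Our reductions show that, under the stated hardness assumptions, other algorithms cannot obtain the saving cheaply either. High-order search is thus needed well beyond the unfaithful networks that motivated it.

Three questions remain open. The first is whether planted clique alone gives hardness for $2/3\le\theta<1$. The second is whether Theorems 5 and 6 hold with independent parents. The third is whether Theorem 2 has an analogue for binary networks of large in-degree.

## Appendix A: Facts about Uniform Tables

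Let $\vartheta$ be uniform on the simplex with $m\ge2$ cells.

**Fact 1.** Each $m\vartheta_a$ has mean $1$ and variance $(m-1)/(m+1)$. Also, $\Pr(m\vartheta_a>t)=(1-t/m)_+^{m-1}\le e^{-t/2}$.

**Fact 2 (Pólya urn).** Draw samples from $\vartheta$, and average over $\vartheta$. If $i_a$ of the first $i$ samples equal $a$, the next one equals $a$ with probability $(1+i_a)/(m+i)$.

**Fact 3.** The law of $m\vartheta$ satisfies a Euclidean Poincaré inequality with an absolute constant (Barthe and Wolff, 2009). This inequality passes to products and implies exponential concentration (Gromov and Milman, 1983). Hence every non-negative $L$-Lipschitz function $f$ of independent copies of $m\vartheta$ satisfies
$$\Pr\Big(\big|f-\sqrt{\mathbb Ef^2}\big|>CLt\Big)\le e^{-t}\qquad(t\ge1).$$

We write $\xi(x_S,y)=qP(y\mid x_S)-1$ for the centred table of $Y$. By Fact 1, there is a $K=C\ell$ such that the event
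$$\mathcal E=\{qP(y\mid x_S)\le K\text{ for all }x_S,y\}$$
has probability at least $1-(nq)^{-3}$. On $\mathcal E$ we have $|\xi|\le K$.

## Appendix B: Correctness of Collision Search

**Lemma 1 (Accuracy of the Statistic).** *Suppose Assumption 1 holds, but with $|S|\le d$, and suppose part 1 of Assumption 2 holds. Let $N\ge2R$. With probability at least $1-2(nq)^{-3}$ over the table, $\mathcal E$ holds and every $T$ of size $j\le d$ satisfies*
$$\Big|\sqrt{W(T)}-\sqrt{s\,\mathrm{col}(T\cup S)}\Big|\le C\Lambda\ell\,q^{-(j+|S|+1)/2}.\tag{1}$$
*For any such table, with probability at least $1-(nq)^{-3}$ over the sample, every such $T$ satisfies*
$$|\hat W(T)-W(T)|\le C\sqrt{W(T)\,\eta_j}+C\eta_j,\qquad\eta_j=\frac{\Lambda\ell^2q^{-(j-1)/2}}N.\tag{2}$$

*Proof.* Put
$$g(x_T,y)=qP(x_T,y)-P(x_T)=\sum_{x_S}P(x_T,x_S)\,\xi(x_S,y),$$
where inconsistent assignments have probability zero. This is the conditional mean of the integrand in Definition 1 given the first sample. Since $\sum_yg(x_T,y)=0$,
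$$W(T)=\sum_{x_T,y}P(x_T,y)\,g(x_T,y)=\frac1q\sum_{x_T,y}g(x_T,y)^2.$$

The rows of $\xi$ are independent, and its entries have mean zero and variance $s$. Thus $\mathbb EW(T)=s\,\mathrm{col}(T\cup S)$. By Cauchy–Schwarz and flatness,
$$W(T)\le\frac1q\sum_{x_T,y}P(x_T)\sum_{x_S}P(x_T,x_S)\,\xi(x_S,y)^2\le\Lambda^2q^{-j-|S|-1}\|\xi\|_2^2.$$
So $\sqrt{W(T)}$ is a seminorm in $\xi$ with Lipschitz constant at most $\Lambda q^{-(j+|S|+1)/2}$. There are at most $e^{2\ell}$ sets $T$. Fact 3 with $t=C\ell$ and a union bound give (1).

Now fix a table in $\mathcal E$, so that $P(x_T,y)\le K\Lambda q^{-j-1}$. Then $\sum P(x_T,y)\,g^2\le K\Lambda q^{-j}W(T)$. The second moment of the integrand is at most
$$q^2\sum_{x_T,y}P(x_T,y)^2+\mathrm{col}(T)\le2K\Lambda q^{1-j}.$$
By the variance formula for U-statistics, the average over a batch of size $M=\lfloor N/R\rfloor$ has variance at most
$$\frac{4K\Lambda q^{-j}W(T)}M+\frac{8K\Lambda q^{1-j}}{M^2}\le C\big(W(T)\,\eta_j+\eta_j^2\big).$$
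Each batch average is within two standard deviations of $W(T)$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-R/8}$. A union bound gives (2). ∎

**Proof of Theorem 1.** Let $\sigma=s\,\mathrm{col}(S)\ge q^{-d}/3$ and $\delta=\gamma/100$. Apply Lemma 1 with $j=k+1$.

By the condition on $q^{k+2}$, the error in (1) is at most $\delta\sqrt\sigma$. Since $\mathrm{col}(T\cup S)\le\mathrm{col}(S)$, it follows that $W(T)\le2\sigma$. By the condition on $N$, the error in (2) is then at most $\delta\sigma$. Hence
$$|\hat W(T)-s\,\mathrm{col}(T\cup S)|\le4\delta\sigma.$$

If $T\subseteq S$, then $\hat W(T)/\sigma\in[1-4\delta,1+4\delta]$. Otherwise, non-redundancy gives $\hat W(T)/\sigma\le1-\gamma+4\delta$. The threshold therefore selects exactly the $(k+1)$-subsets of $S$, and their union is $S$. ∎

**Proof of Theorem 2.** *Flatness.* For an integer $t\ge1$, $\mathbb E[P(x_A)^t]$ is the probability that $t$ samples from the same random network all equal $x_A$ on $A$. Generate these samples variable by variable in topological order, and one sample at a time within each variable. By Fact 2, each draw takes any prescribed value with conditional probability at most $t/q$. Thus
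$$\mathbb E[P(x_A)^t]\le(t/q)^{t|A|}.$$
Take $t=\lceil C\ell\rceil$, and apply Markov's inequality and a union bound. With probability $1-o(1)$, we get $P(x_A)\le\Lambda q^{-|A|}$ for all $|A|\le2d$, where $\Lambda=et^{2d}=q^{o(1)}$. Consequently,
$$q^{-|A|}\le\mathrm{col}(A)\le q^{-|A|+o(1)}.\tag{3}$$

*Accuracy.* Fix $v$, with parent set $S$. The law of its non-descendants does not depend on its table, so Lemma 1 applies with these variables as candidates. A union bound covers all $v$.

Since $|T\cup S|\le j+|S|$, (1) gives $W_v(T)=(1+o(1))\,\mathrm{col}(T\cup S)$. The error in (2) is at most $W_v(T)/\ell+C\ell\eta_j$. Hence, uniformly over $v$ and over sets $T$ of $j\le d$ non-descendants,
$$\hat W_v(T)=(1+o(1))\,\mathrm{col}(T\cup S)+o\big(q^{-d-(j-k-1)/2}\big).\tag{4}$$
The last term is $o(q^{-j})$, because $j+k+1\le2d$. By (3), $q^j\hat W_v(T)\ge1/2$ holds if and only if $S\subseteq T$.

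*Induction.* Suppose $B$ is closed under taking parents, and let $v\notin B$. Then $B$ contains no descendant of $v$. Every certified set therefore contains $S$, so $v$ can be chosen only if $S\subseteq B$.

Conversely, suppose $S\subseteq B$, and put $j=\min(|S|,k+1)$. Whichever value $j$ takes, the last term of (4) is $o(q^{-|S|})$. By (3), the $j$-subsets of $S$ have $\hat W_v=(1+o(1))\,\mathrm{col}(S)$, and all other $j$-subsets of $B$ have $\hat W_v=o(\mathrm{col}(S))$. So $U_{v,j}=S$, and this is the smallest certified set.

Some $v\notin B$ always has all its parents in $B$. Every round therefore adds a variable with its correct parents, and $B$ stays closed under taking parents.

Step 1 uses $O(n^{k+2})$ distinct statistics over the whole run, and step 2 uses $O(n^2)$. ∎

## Appendix C: Complexity of Local Tests

We use the second-moment method, as in Paninski (2008). Let $P_0$ be the uniform law of $(X,Y)$.

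**Lemma 2 (Few Parents Are Invisible).** *In the random collider, fix $S$ and a set $A$ with $|A\cap S|\le k\le d$. Let $P_1$ be the law of $M$ samples of $(X_A,Y)$, averaged over tables conditioned on $\mathcal E$. If $M\le q^{d-(k-1)/2}/(3K^2)$, then every event $F$ satisfies*
$$P_1(F)\le\sqrt{2\,P_0^{\otimes M}(F)}.$$

*Proof.* By enlarging $A$, we may assume that $J=A\cap S$ has size $k$. Given the table, one sample has density $1+t$ relative to $P_0$, where
$$t(x_J,y)=q^{-(d-k)}\sum_{x_{S\setminus J}}\xi(x_S,y).$$

Conditioned on $\mathcal E$, the rows of $\xi$ remain independent. Each row is exchangeable, sums to zero and is bounded by $K$. A uniformly random permutation of a fixed vector is negatively associated (Joag-Dev and Proschan, 1983). So if all entries of $a\in\mathbb R^q$ have the same sign, Hoeffding's lemma gives
$$\mathbb Ee^{\langle a,\xi(x_S,\cdot)\rangle}\le e^{K^2\|a\|^2/2}.$$
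For general $a$, we split it by sign and apply Cauchy–Schwarz, which gives the bound $e^{K^2\|a\|^2}$. By independence of the rows, every $a\in\mathbb R^{q^{k+1}}$ then satisfies
$$\mathbb Ee^{\langle a,t\rangle}\le e^{\tau^2\|a\|^2/2},\qquad\tau^2=2K^2q^{-(d-k)}.$$

Let $t'$ be an independent copy of $t$, let $Z$ be a standard Gaussian vector, and put $\lambda=Mq^{-k-1}$. The second moment of the likelihood ratio of $P_1$ is
$$
\begin{aligned}
\mathbb E\big(1+q^{-k-1}\langle t,t'\rangle\big)^M
&\le\mathbb Ee^{\lambda\langle t,t'\rangle}
\le\mathbb Ee^{\lambda^2\tau^2\|t'\|^2/2}
=\mathbb Ee^{\lambda\tau\langle Z,t'\rangle}\\
&\le\mathbb Ee^{\lambda^2\tau^4\|Z\|^2/2}
=(1-\lambda^2\tau^4)^{-q^{k+1}/2}.
\end{aligned}
$$
The first step uses that the base is non-negative, being an inner product of two densities.

By hypothesis, $q^{k+1}\lambda^2\tau^4=4K^4M^2q^{-(2d-k+1)}\le1/2$. Bernoulli's inequality bounds the second moment by $2$, and Cauchy–Schwarz gives the claim. ∎

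**Proof of Theorem 3.** *Part 1.* The *null answer* of a test is its more likely value under $P_0$, with ties broken arbitrarily. Our oracle returns the null answer whenever Definition 2 permits it.

Fix $S$ and a test that reads at most $k$ parents. Call a table *bad* if it forces the other answer. Run the test on $R'=\lceil C\ell\rceil$ independent batches of $N$ samples. Let $F$ be the event that at least $0.7R'$ batches give the other answer.

By Hoeffding's inequality, $F$ has probability at most $e^{-0.08R'}$ under $P_0$, and at least $1/2$ under any bad table. Lemma 2 applies with $M=R'N$ when $c$ is small enough, and gives
$$\Pr(\text{bad}\mid\mathcal E)\le2\sqrt2\,e^{-0.04R'}\le n^{-d-1}.$$

Now take a method that makes at most $\frac14(n/(dw))^{k+1}\le n^d$ tests, and fix its coins. Feeding it null answers determines a sequence of tests and an output, neither of which depends on $S$ or on the table. Each of these tests reads more than $k$ parents with probability at most
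$$\binom d{k+1}(w/n)^{k+1}\le(dw/n)^{k+1}.$$
If none does, and the table is bad for none of them, the actual run follows this sequence. The success probability is therefore at most
$$\frac14+\frac1n+\Pr(\mathcal E^c)+\binom nd^{-1}<\frac12.$$

*Part 2.* Apply Lemma 2 with $k=d$, $M=N$ and $A=\{1,\dots,n\}$, to the event that the algorithm outputs $S$. Under $P_0$, the probabilities of these events sum to at most $1$ over $S$. By Jensen's inequality, the success probability is at most $\sqrt{2/\binom nd}+\Pr(\mathcal E^c)<1/2$. ∎

## Appendix D: Correctness of the Reductions

As usual, we ignore the exponentially small error from simulating biased coins with fair ones.

**Proof of Theorem 4.** In both processes, the candidates outside $S$ are independent uniform variables, independent of the whole sequence of values of $(X_S,Y)$. It therefore suffices to compare these sequences, which take values in a group of size $D$.

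Let $U$ be the uniform law on this group, and let $E_i$ be the empirical law of the first $i$ values. Put $\nu'=\nu\otimes\delta_0$. The first value is uniform in both processes. For $i\ge1$, Fact 2 shows that the next value in the random clique has conditional law
$$P_i=(1-\pi_i\mu)\,U+\pi_i\mu\,E_i.$$
In Algorithm 3 it has conditional law
$$Q_i=(1-\pi_i)\,U+\pi_i\mu\,E_i+\pi_i(1-\mu)\,E_i*\nu'.$$
The exact repetitions cancel, leaving $Q_i-P_i=\pi_i(1-\mu)(E_i*\nu'-U)$. Since $\pi_i\le1/2$, we also have $Q_i\ge U/2$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_i\|Q_i)\le2\pi_i^2\,D\,\|E_i*\nu'-U\|_2^2.$$

We average this over the history in the random clique. Write $f_a=\delta_a*\nu'-U$, so that $E_i*\nu'-U$ is the mean of $f_a$ over the first $i$ values $a$. We have $\sum_af_a=0$ and $D\|f_a\|_2^2\le q\beta$.

By Fact 2, the joint law of two distinct samples is a mixture. With probability $D/(D+1)$ they are independent and uniform, and otherwise they are equal. Only the second case contributes to the cross terms, so
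$$\mathbb E\,D\|E_i*\nu'-U\|_2^2\le\frac{q\beta}{i^2}\Big(i+\frac{i(i-1)}{D+1}\Big)\le\frac{2q\beta}i.$$

By the chain rule and $\pi_i\le i/(\mu D)$, the total relative entropy is at most
$$\sum_{i=1}^{N-1}\frac{4q\beta\,i}{(\mu D)^2}\le\frac{2q\beta N^2}{(\mu D)^2}.$$
Pinsker's inequality gives the stated distance. ∎

**Proof of Theorem 5.** Suppose such an algorithm exists. Since $\theta<2/3$, we can choose $\alpha\in(1/2,1)$ with $\theta(1+\alpha)<1$.

Given a graph on $m$ vertices, let $d$ be the largest integer with $4dN\le m$, where $N=\lceil2^{\theta d}\rceil$. Put $\mu=m^{-\alpha}$ and $n_0=\lceil d/\mu\rceil$. For large $m$ we have $n_0\le N\le n$, and $n=4^d$ is polynomial in $m$.

Choose $d$ row blocks of $N$ vertices and $d$ column blocks of $n_0$ vertices, all disjoint. At least $m/2$ vertices remain, which we call the *reserve*. Pair each row block with one column block, and run the following trial on each pair.

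1. Form the matrix with entry $0$ for an edge and $1$ for a non-edge.
2. Pad it to $n$ columns with uniform bits, and shuffle the columns.
3. Use its rows as the source in Algorithm 3, and run the MB algorithm on the result.

Declare the graph planted if some trial returns $d$ vertices of its column block that have a common neighbour in the reserve.

In $G(m,1/2)$, the outputs are independent of the edges to the reserve. The probability of error is at most $dm2^{-d}=o(1)$.

In the planted graph, a column block contains a binomial number of clique vertices, with mean $d+O(\mu)$. This number equals $d$ with probability $\Omega(d^{-1/2})$. Given that it does, these vertices form a uniformly random set $S$ of columns. Each row vertex lies in the clique independently with probability $\mu$, so the rows form a $(\mu,1)$-source with $\nu$ uniform. The distance in Theorem 4 is at most
$$\frac N{\mu2^d}\le2^{(\theta(1+\alpha)-1)d}\,\mathrm{poly}(d)=o(1),$$
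which also verifies the hypothesis of that theorem.

Each trial thus returns $d$ clique vertices with probability $\Omega(d^{-1/2})$. The $d$ trials are independent, so one of them succeeds with probability $1-o(1)$. The reserve contains a clique vertex with probability $1-o(1)$, and this vertex is a common neighbour. The test therefore has error $o(1)$, contradicting the conjecture. ∎

**Proof of Theorem 6.** Arrange the given vectors as the columns of an $N\times n$ matrix. Let $U$ be the uniform law on $\mathbb Z_q$. Independently replace each entry $v\in\mathbb F_p$ by a draw from the law
$$\kappa_v=\begin{cases}\delta_0&\text{if }v=0,\\[2pt] U-\dfrac{\delta_0-U}{p-1}&\text{if }v\ne0.\end{cases}$$
These are probability laws because $p\ge q$, and their average over $v$ is $U$.

Condition on $S$ and on $(g_u)_{u\in S}$. The new rows are then independent and identically distributed, and their entries outside $S$ are independent and uniform. A row $a$ of $G$ is zero with probability $\mu=p^{-r}$, in which case the new row vanishes on $S$. Otherwise its restriction to $S$ has law
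$$\nu=\mathbb E_{a\ne0}\bigotimes_{u\in S}\kappa_{\langle a,g_u\rangle}.$$
We thus have a $(\mu,\beta)$-source with $\beta=q^d\|\nu\|_2^2$. Averaging over the independent $g_u$ gives
$$\mathbb E\beta=\mathbb E_{a,a'\ne0}\Big(\mathbb E_g\,q\,\big\langle\kappa_{\langle a,g\rangle},\kappa_{\langle a',g\rangle}\big\rangle\Big)^d.$$

If $a$ and $a'$ are linearly independent, then $\langle a,g\rangle$ and $\langle a',g\rangle$ are independent and uniform, and the inner expectation is $1$. If they are parallel, the two values vanish together, and the inner expectation is
$$\frac qp+\frac{p-1}p\Big(1+\frac{q-1}{(p-1)^2}\Big)=1+\frac{q-1}{p-1}\le1+\frac1d.$$
Hence $\mathbb E\beta\le e$.

Algorithm 3 uses at most $N$ rows. By Theorem 4 and Jensen's inequality, its output is within distance $\sqrt e/20<0.09$ of the random clique on $S$. The MB algorithm therefore returns $S$ with probability at least $2/3-0.09>1/2$. ∎

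**Proof of Theorem 7.** Let $H$ be the unknown support of the parity. We create one candidate for each input bit, and $d-h$ new candidates. The parents of $Y$ will be $H$ together with the new candidates.

*Reduction to pairs.* Draw the new candidates uniformly for all $N$ samples, and group the samples on which they agree. Since $2(d-h)\ge3(d/2+1)$, a group of size three or more occurs with probability at most $N^3q^{-2(d-h)}=o(1)$. We abort in that case. The expected number of groups of size two is at most $N^2q^{-(d-h)}$.

In the random collider, different groups use different rows of the table, so they are independent. The remaining variables of a singleton group are uniform, and we draw them directly.

For a pair, let $e_u$ indicate that its two samples agree on variable $u$, and put $\psi_u=(qe_u-1)/(q-1)$. By Fact 2, the remaining variables of the pair have density
$$f=1+s\,\psi_Y\prod_{u\in H}e_u$$
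relative to the uniform law.

*Simulating a pair.* Write the bits of a parity example, including its label, as $b_u\in\{\pm1\}$. By flipping labels at random, lower their correlation with the parity from $0.8$ to $\rho=\sqrt{1+s}-1$. Two examples $b,b'$ then have density
$$\Big(1+\rho\prod_{u\in H\cup\{Y\}}b_u\Big)\Big(1+\rho\prod_{u\in H\cup\{Y\}}b'_u\Big).$$
Independently for each variable $u$, set $e_u=1$ with probability $4/q$ if $b_u=b'_u=1$, and set $e_u=0$ in all other cases. Then draw the two values of $u$ uniformly, subject to being equal exactly when $e_u=1$.

Under uniform bits, this produces independent uniform values. Under that law, each of $b_u$, $b'_u$ and $b_ub'_u$ has mean zero and equals $1$ when $e_u=1$. Each therefore has conditional mean $\psi_u$ given the output. Expanding the product above, the simulated pair has density
$$\tilde f=1+(2\rho+\rho^2)\,\psi_Y\prod_{u\in H}\psi_u=1+s\,\psi_Y\prod_{u\in H}\psi_u.$$

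*Total error.* Each $\psi_u$ equals $1$ or $-1/(q-1)$, so $\tilde f\ge1/2$ for $q\ge4$. Under the uniform law, $\mathbb E\psi_u^2=1/(q-1)$ and $\mathbb Ee_u\psi_u=\mathbb Ee_u=1/q$. Hence
$$\mathrm{KL}(f\|\tilde f)\le2\,\mathbb E(f-\tilde f)^2=\frac{2s^2}{q-1}\big((q-1)^{-h}-q^{-h}\big)=O(q^{-h-2}).$$
Summing over pairs, the expected relative entropy is $O(N^2q^{-d-2})=o(1)$.

After shuffling the columns, the simulated dataset is therefore within total variation distance $o(1)$ of the random collider. The MB algorithm returns the parent set, and with it $H$, with probability at least $2/3-o(1)$. Each pair uses two examples, so at most $N$ are needed. ∎
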